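# Positive Reinforcement Beyond Two Groups: Arbitrary Dynamics, and the Losses That Guarantee Long-Term Fairness

Claude

*Autonomous unpublished manuscript*

## Abstract

When admissions encourage future applications, a small preference for a representative cohort can make the applicant pool itself representative. For two equally qualified groups, this is known to hold for any number of competing institutions. We show that with more groups the same mechanism can produce arbitrary behavior. Fix any score distribution and any smooth vector field on the group shares, and give each group one rare subgroup. We construct four institutions, with the same fairness target and the same strictly convex fairness loss, under which the shares follow that vector field to any desired accuracy away from the target. Three institutions do not suffice. We then determine which losses restore the guarantee. Among analytic separable divergences, convergence to the target holds in every market if and only if the divergence is an $f$-divergence. In particular, it fails for the squared loss and holds for the chi-square loss.

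## 1. Introduction

In this paper, we ask whether institutions that agree on a fairness target will bring the applicant pool to that target. The question comes from the model of Puranik et al. (2022), in which a group's participation grows when its share of admissions exceeds its share of applications. Their *Fair-Greedy* (FG) policy maximizes the admitted scores minus a squared deviation from the target. For two groups with identical score distributions, they prove that the pool converges to the target. The closest subsequent work (Puranik et al., 2024) extends this to any number of ranked institutions, again for two groups. It also finds negative feedback under a different evolution model, in which only role models influence future applicants. We keep both the original evolution model and identical scores, and allow more groups.

The long-term effects of fair decisions have been studied through changes in qualifications (Liu et al., 2018; Mouzannar et al., 2019; Zhang et al., 2020) and in retention (Zhang et al., 2019). Cycles arise when heterogeneous groups invest strategically (Liu et al., 2020), and static fairness guarantees need not compose across decision makers (Dwork & Ilvento, 2019). Piliouras & Yu (2023) find chaos in multi-agent performative prediction when updates are sufficiently aggressive. The behavior we construct persists for arbitrarily small steps.

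Our main theorem follows a tradition of results on arbitrary behavior in exchange economies (Debreu, 1974), competing species (Smale, 1976) and learning in games (Andrade et al., 2021). Those constructions use agents with different preferences or payoffs. Here all groups are equally qualified, and all institutions measure unfairness in the same way. Our characterization of losses is a dynamical counterpart to the characterization of $f$-divergences by data processing (Pardo & Vajda, 1997), for which the binary case is also exceptional (Jiao et al., 2014).

As a motivating example, consider colleges that admit from one pool in order of prestige. A college that balances its class passes over some strong applicants, who then appear at the top of the next college's list. The second college therefore responds to an imbalance that is partly the first college's creation. With two groups, this inherited imbalance always points in the same direction as the imbalance of the pool. With several groups, such as the intersections of gender and disability status, it can point elsewhere. We show that after three such steps it can point anywhere.

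**Contributions** We prove that four FG institutions, differing only in rank, capacity and the weight they give to fairness, can generate arbitrary dynamics of the group shares (Theorem 2.1). Neither the number four nor the difference in weights can be dispensed with (Theorem 2.2). We then prove global convergence for any number of groups and institutions whenever the losses obey the Pigou–Dalton transfer principle (Theorem 2.3). Finally, we show that every analytic separable divergence other than an $f$-divergence admits a stable unfair equilibrium (Theorem 2.4).

## 2. Multi-group formulation and Fair-Greedy policy

Let $\Delta_d$ be the probability simplex on $d$ groups, $\Delta_d^\circ$ its relative interior, and $T_d=\{v:\mathbf 1\cdot v=0\}$. Products, quotients, powers and scalar functions of vectors act coordinatewise, and a scalar added to a vector is added to every coordinate. We work in the large-pool limit, where sampled proportions and scores are replaced by their population values. The state $s\in\Delta_d^\circ$ is the composition of the pool, and $\bar s\in\Delta_d^\circ$ is the common target.

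**Score distributions** All groups have the same score distribution. Let $Q(p)$ be the score exceeded with probability $p$. We assume that $Q$ is integrable and smooth on $(0,1)$, with $Q'<0$. Gaussian and uniform scores qualify.

**Fairness-aware utility** Institutions $k=1,\dots,K$ select in order of rank. Institution $k$ admits a fraction $c_k>0$ of the pool. We write $C_k=c_1+\dots+c_k$ and $\bar a=C_K<1$. The action of institution $k$ is the composition $a^{(k)}\in\Delta_d$ of its cohort, which it fills with the best remaining applicants of each group. The fractions of the groups admitted by the first $k$ institutions are

$$p^{(k)}=p^{(k-1)}+c_k\,a^{(k)}/s,\qquad p^{(0)}=0. \tag{1}$$

An action is feasible if $p^{(k)}\le 1$, and its utility is

$$\frac1{c_k}\sum_i s_i\int_{p_i^{(k-1)}}^{p_i^{(k)}}Q(p)\,dp\;-\;\lambda_kL_k(a^{(k)}),\qquad \lambda_k>0. \tag{2}$$

Here $L_k$ is a *loss*: a continuous function on $\Delta_d$, minimized at $\bar s$, that is smooth with positive definite Hessian on $\Delta_d^\circ$. A *market* is a choice of groups, target, score distribution, capacities, weights and losses.

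**Fair-Greedy policy** Each institution takes the feasible action that maximizes (2), which is unique by strict concavity. An action with $a^{(k)}\in\Delta_d^\circ$ and $p^{(k)}<1$ is optimal if and only if

$$Q(p^{(k)})-\lambda_k\nabla L_k(a^{(k)})\in\mathbb R\mathbf 1. \tag{3}$$

**Applicant pool evolution** The pool moves toward the composition of all admitted applicants:

$$s_{t+1}=s_t+\eta_t\big(\pi(s_t)-s_t\big),\qquad \pi(s)=\frac1{\bar a}\sum_kc_ka^{(k)}=\frac{s\,p^{(K)}}{\bar a}. \tag{4}$$

The step sizes satisfy $\eta_t\in(0,1)$ and $\sum_t\eta_t=\infty$. An *equilibrium* is a state $s\in\Delta_d^\circ$ with $\pi(s)=s$. For $d=2$ and the squared loss, this is the large-pool form of the pure positive reinforcement model of Puranik et al. (2022; 2024).

**Arbitrary dynamics** Take $n$ groups and split each into a common and a rare subgroup, so that $d=2n$. We write a state as $s=(y-x,x)$, where $y\in\Delta_n^\circ$ lists the group shares and $x$ lists the shares of the rare subgroups. Let

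$$E=\{w\in\mathbb R^n:\ |w|^2+(\mathbf 1\cdot w)^2\le1\}.$$

**Theorem 2.1.** *Fix a score distribution, $\bar a\in(0,1)$, $n\ge2$ and $\bar y\in\Delta_n^\circ$. Let $V:\Delta_n^\circ\to T_n$ be any smooth vector field and $\Omega\subset\Delta_n^\circ\setminus\{\bar y\}$ any compact set. For every integer $r\ge1$ and every $\epsilon>0$, there are $\delta,\mu,\sigma,\nu\in(0,\epsilon)$ and four institutions, with total capacity $\bar a$, target $\bar s=((1-\delta)\bar y,\delta\bar y)$ and one common loss $L$, for which the following holds.*

*Define coordinates $(y,w)$ by $x=\mu y(1+\sigma w/\bar y)$. For every step size $\eta\in(0,1)$, the update $(y,w)\mapsto(y^+,w^+)$ given by (4) satisfies*

$$\left\|\frac{(y^+-y,\ w^+-w)}{\eta\nu}-\Big(V(y),\ -w-2(\mathbf 1\cdot w)y\Big)\right\|_{\mathcal C^r(\Omega\times E)}\le\epsilon. \tag{5}$$

*Moreover, $w^+\in E$ for all $(y,w)\in\Omega\times E$.*

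Thus, for as long as $y$ is in $\Omega$, the rare subgroups stay rare and the group shares follow $V$. Some exclusion around the target is unavoidable, since $\bar s$ is an equilibrium of every market.

Each institution has a distinct role in the construction. The first passes over rare applicants in numbers that encode a chosen function of $y$. The second amplifies this signal. The third converts it into an imbalance among the common subgroups. The fourth corrects the imbalance that it sees, and its correction is $V(y)$. The next result shows that a theorem covering all score distributions can use neither fewer institutions nor equal weights.

**Theorem 2.2.** *Let the scores be uniform on $[0,1]$. If $K\le3$, or if all the functions $\lambda_kL_k$ coincide, then $\bar s$ is the only equilibrium.*

**Losses that guarantee fairness** Following Dalton (1920), we say that a loss obeys the *transfer principle* if, whenever $a_i/\bar s_i<a_j/\bar s_j$, moving a sufficiently small mass from group $j$ to group $i$ strictly lowers it. Every $f$-divergence $\sum_i\bar s_if(a_i/\bar s_i)$ with $f$ strictly convex obeys it. So does every loss when $d=2$, which explains the earlier two-group theorems.

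**Theorem 2.3.** *Suppose that every $L_k$ obeys the transfer principle. Then, from every initial state, the pool and every cohort converge to $\bar s$. The convergence is monotone: with $\rho=s/\bar s$, if $\rho_i\le\rho_j$ in one round, then $1\le\rho_j^+/\rho_i^+\le\rho_j/\rho_i$ in the next.*

For the converse, consider a rule that assigns a loss to every target. An *analytic separable divergence* is a rule $L(a)=\sum_i\ell(a_i,\bar s_i)$, where $\ell(a,q)$ is continuous on $[0,1]\times(0,1)$ and real-analytic on $(0,1)^2$, with $\ell_{aa}>0$ and $\ell(q,q)=\ell_a(q,q)=0$. Examples include the squared, relative squared, chi-square, Kullback–Leibler and squared Hellinger losses.

**Theorem 2.4.** *An analytic separable divergence brings the pool to the target, in every market that uses it and from every initial state, if and only if $\ell(a,q)=qf(a/q)$ for some $f$. For any other such divergence and any $\lambda>0$, there is a market with four groups and ten institutions, all with weight $\lambda$, that has a locally asymptotically stable equilibrium $s^*\ne\bar s$.*

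The proofs are in Appendix A.

## 3. Analytical examples

**A nearly balanced pool becomes very unbalanced:** Let $n=2$ and $\bar y=(0.5,0.5)$. Apply Theorem 2.1 with $\Omega=\{0.005\le y_1\le0.499\}$, $\epsilon<0.005$ and $V(y)=y^*-y$, where $y^*=(0.01,0.99)$. By (5),

$$y^+=(1-\eta\nu)y+\eta\nu\,\tilde y\quad\text{with}\quad|\tilde y-y^*|\le\epsilon.$$

Hence $\Omega\times E$ is forward invariant and $\limsup_t|y_t-y^*|\le\epsilon$. A group that starts at 49.9% of the pool falls to about 1% and stays there, although every institution aims for 50%. By Brouwer's theorem, $\Omega\times E$ contains an equilibrium. Theorem 2.2 therefore shows that Theorem 2.1 fails with three institutions or with equal weights.

**Cycles and chaos:** Let $n=3$ and let $\Omega$ be an annulus around $\bar y$. Choose $V$ with positive angular velocity, pointing strictly into $\Omega$ along its boundary. For small $\epsilon$, (5) makes the shares circle the target forever.

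For $n\ge4$, choose $V$ with a hyperbolic set in the interior of $\Omega$, such as a suspended horseshoe. Its product with $\{w=0\}$ is hyperbolic for the limiting field in (5), because the $w$ directions contract uniformly (see (11) below). Compact hyperbolic sets of flows persist, up to orbit equivalence, under $\mathcal C^1$-small perturbations (Katok & Hasselblatt, 1995, Section 18.2). Letting $\eta\to0$ in (5) shows that the horseshoe occurs in the small-step dynamics $\dot s=\pi(s)-s$.

**Quadratic losses can make the target repelling:** Simple losses can also fail. Take $d=K=3$, the uniform target and any score distribution. Let institution $k$ attend mainly to group $k$:

$$L_k(a)=(a_k-\tfrac13)^2+\lambda^{-2}|a-\bar s|^2,\qquad\lambda_k=\lambda.$$

If $c_1>2c_2+8c_3$ and $\lambda$ is large, no trajectory converges to the target unless it lands exactly on it. The calculation is in Appendix B.

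## 4. Conclusion

Equal qualifications, a shared target and a shared convex measure of unfairness do not ensure long-term fairness. The transfer principle does, and it requires no coordination of weights or losses. For the squared loss, it is enough to divide each term $(a_i-\bar s_i)^2$ by $\bar s_i$.

Our constructions show what can happen, and say nothing about how often. Theorem 2.1 uses widely separated capacities, and its trapping region is thin in the rare-subgroup coordinates. The counterexample in Theorem 2.4 uses a score distribution with sharp peaks, and its equilibrium may be close to the target. We leave open whether the common squared loss can fail with Gaussian scores, as well as the behavior of finite pools and of far-sighted competitors.

## A. Proofs

### A.1. Four institutions generate arbitrary dynamics (Theorem 2.1)

*Proof.* Define $P_sv=s\,(v-s\cdot v)$. This map takes values in $T_d$, has kernel $\mathbb R\mathbf 1$, and satisfies $P_s(U/s)=U$ for $U\in T_d$. Given smooth functions $\Lambda_1,\dots,\Lambda_4$, define their *cascade* by

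$$\hat a^{(1)}=s,\qquad \hat a^{(k+1)}=s+P_s\nabla\Lambda_k(\hat a^{(k)})\quad(k\le3),\qquad F(s)=-P_s\nabla\Lambda_4(\hat a^{(4)}). \tag{6}$$

Lemma A.1 below shows that a market approximates the field $F$ when the $\Lambda_k$ are positive multiples of a loss. We first design four convex functions whose cascade gives the required field, and then merge them into one loss. Small parameters $\theta,\kappa,\zeta,\xi$ are chosen in that order.

**Step 1: four convex functions.** Let $G(y)$ be $V(y)/y$ minus the arithmetic mean of its coordinates. Then $G(y)\in T_n$ and $P_yG(y)=V(y)$. Put

$$g=\bar y-\theta G(y),\qquad z=1+\theta^2w/\bar y,\qquad B=z^2g+\big(1-\mathbf 1\cdot(z^2g)\big)y.$$

Let $R=\operatorname{dist}(\bar y,\Omega)>0$. For small $\theta$, throughout $\Omega\times E$, the vectors $g,z,B$ are positive, $z^3g\le1$, and $|B-\bar y|\le R/3$.

Choose a smooth compactly supported $h:\mathbb R^n\to\mathbb R^n$ that equals $g/y^3$ on a neighborhood of $\Omega$ in $\Delta_n$, and let $H=\max_i\sup|h_i|$. Choose a smooth convex $\psi:\mathbb R\to[0,\infty)$ with bounded derivative and $\psi(t)=t^2/2$ for $|t|\le H+2$. Fix $M$ such that

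$$2M\ge\sup|\psi'|\sum_i\sup\|\nabla^2h_i\|,\qquad MR^2>2n(H+2)^2. \tag{7}$$

Set $\delta=\kappa^4$, $\mu=\kappa^6$ and $\sigma=\theta^2$, so that $x=\kappa^6yz$. Write a cohort as $(b,e)$, with $b$ its common part and $e$ its rare part, and define

$$\begin{aligned}
\Lambda_1&=\kappa\Big[M|b-\bar y|^2+\sum_i\psi\big(h_i(b)+\kappa^{-4}e_i\big)\Big],\\
\Lambda_2&=\tfrac12\kappa^{-8}|e|^2,\\
\Lambda_3&=\tfrac1{2\kappa}\,|\kappa b+\kappa^{-1}e|^2,\\
\Lambda_4&=\tfrac1{2\theta}|b+e-\bar y|^2+\tfrac{\kappa^4}2\sum_i\frac{(\kappa^{-4}e_i-b_i-e_i)^2}{\bar y_i}.
\end{aligned}$$

The Hessian of the $i$th term involving $\psi$ is a positive semidefinite matrix plus $\psi'\nabla^2h_i$ in the $b$ block. So $\Lambda_1$ is convex by (7). The functions $\Lambda_2$ and $\Lambda_3$ are convex, and $\Lambda_4$ is a positive definite quadratic minimized at $\bar s$.

**Step 2: the cohorts of the cascade.** Fix $\theta$. Error terms in $\kappa$ are measured in $\mathcal C^r(\Omega\times E)$. Write $\nabla\Lambda_k(\hat a^{(k)})=(u,v)$ and $m=(y-x)\cdot u+x\cdot v$. Then (6) reads

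$$\hat a^{(k+1)}=\big((y-x)(1+u-m),\ \ x(1+v-m)\big).$$

For $k=1$, we have $u=O(\kappa)$, $v=\kappa^{-3}(h(y)+O(\kappa))$ and $m=O(\kappa)$. Thus

$$\hat a^{(2)}=\big(y+O(\kappa),\ \ \kappa^3(yzh(y)+O(\kappa))\big).$$

For $k=2$, we have $u=0$, $v=\kappa^{-5}(yzh(y)+O(\kappa))$ and $m=O(\kappa)$. Since $h=g/y^3$,

$$\hat a^{(3)}=\big(y+O(\kappa),\ \ \kappa(z^2g/y+O(\kappa))\big).$$

For $k=3$, we have $u=z^2g/y+O(\kappa)$, $v=\kappa^{-2}u$ and $m=\mathbf 1\cdot(z^2g)+O(\kappa)$. Thus

$$\hat a^{(4)}=\big(B+O(\kappa),\ \ \kappa^4(z^3g+O(\kappa))\big).$$

The coordinates of each cohort sum to one. For small $\kappa$ they are positive, so all four cohorts lie in $\Delta_{2n}^\circ$.

**Step 3: the field of the cascade.** At $(b,e)=\hat a^{(4)}$, put $D=(\kappa^{-4}e-b-e)/\bar y$. The gradient of $\Lambda_4$ there is

$$u=(b+e-\bar y)/\theta-\kappa^4D,\qquad v=u+D.$$

Along $F$ we therefore have, with $m=y\cdot u+x\cdot D$,

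$$\dot x=-x(u+D-m),\qquad\dot y=-y(u-m)-xD.$$

Since $z=\kappa^{-6}x/y$, it follows exactly that $\dot z=-zD(1-\kappa^6z)$. Substituting $\hat a^{(4)}$ from Step 2 gives

$$\dot y=-\theta^{-1}P_y(B-\bar y)+O(\kappa),\qquad\dot w=-\theta^{-2}z\,(z^3g-B)+O(\kappa). \tag{8}$$

The main terms in (8) do not involve $\kappa$. As $\theta\to0$, we have $z^jg=g+j\theta^2w+O(\theta^3)$ for $j=2,3$, again in $\mathcal C^r$. Since $\mathbf 1\cdot g=1$,

$$B-\bar y=-\theta G+O(\theta^2),\qquad z^3g-B=\theta^2\big(w+2(\mathbf 1\cdot w)y\big)+O(\theta^3).$$

Choosing $\theta$ small and then $\kappa$ small, we obtain

$$\big\|(\dot y,\dot w)-\big(V(y),\,-w-2(\mathbf 1\cdot w)y\big)\big\|_{\mathcal C^r(\Omega\times E)}<\epsilon/2. \tag{9}$$

**Step 4: one loss for all four institutions.** Let $S_k$ be the compact image of $\Omega\times E$ under $\hat a^{(k)}$, with the point $\bar s$ added to $S_4$. Order these sets as $S_4,S_1,S_2,S_3$, and let $S_k^-$ be the union of those preceding $S_k$. We claim that, for small $\kappa$,

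$$\max_{S_k^-}\Lambda_k<\min_{S_k}\Lambda_k,\qquad k=1,2,3. \tag{10}$$

- For $k=1$: on $S_4$ we have $|b-\bar y|\le R/2$ and $0\le\kappa^{-4}e\le2$, so $\Lambda_1/\kappa\le MR^2/4+n(H+2)^2/2$. On $S_1$ we have $\Lambda_1/\kappa\ge MR^2/2$. Now apply (7).
- For $k=2$: the norm $|e|$ is of exact order $\kappa^3$ on $S_2$, and is $O(\kappa^4)$ on $S_2^-$.
- For $k=3$: the norm $|\kappa b+\kappa^{-1}e|$ is bounded away from zero on $S_3$, and is $O(\kappa)$ on $S_3^-$.

Fix $\kappa$, and add $\zeta(|b|^2+|e|^2)$ to each of $\Lambda_1,\Lambda_2,\Lambda_3$. All four Hessians are now positive definite. The cascade depends smoothly on $\zeta$. For small $\zeta>0$, its cohorts remain interior, and (9) and (10) hold for the modified functions and sets.

We merge the functions by a smoothed maximum, in the spirit of the revealed-preference construction of Afriat (1967). Let $\chi$ be a smooth convex function that vanishes on $(-\infty,-1]$ and is the identity on $[1,\infty)$. Start with $L=\Lambda_4$ and treat $k=1,2,3$ in turn. Choose $t_k$ strictly between the two sides of (10). For large $M_k$, the function $\Gamma=M_k(\Lambda_k-t_k)$ satisfies $\Gamma>L+1$ on $S_k$ and $\Gamma<L-1$ on $S_k^-$. Replace $L$ by $L+\chi(\Gamma-L)$.

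The new function equals $\Gamma$ near $S_k$ and is unchanged near $S_k^-$. Its Hessian is

$$(1-\chi')\nabla^2L+\chi'\nabla^2\Gamma+\chi''\,\nabla(\Gamma-L)\nabla(\Gamma-L)^\top,$$

which is positive definite because $0\le\chi'\le1$ and $\chi''\ge0$.

The final $L$ equals $\Lambda_4$ near $\bar s$, so it is a loss with target $\bar s$. Setting $M_4=1$, we have $\nabla L=M_k\nabla\Lambda_k$ near $S_k$ for each $k$. Hence the functions $L/M_k$ have the same cascade as the $\Lambda_k$ on a neighborhood of $\Omega\times E$.

**Step 5: the market.** Apply Lemma A.1 with $m_k=1/M_k$, and put $\nu=\xi^4/\bar a$. The update is $s^+=s+\eta\nu F_\xi(s)$, where $F_\xi\to F$ with all derivatives as $\xi\to0$. The coordinates $(y,w)$ are smooth and do not depend on $\xi$. So the difference quotient in (5) converges in $\mathcal C^r$ to $(\dot y,\dot w)$, uniformly in $\eta\in(0,1)$. With (9), this proves (5).

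Finally, let $N(w)=|w|^2+(\mathbf 1\cdot w)^2$. Since $|y|\le1$,

$$\nabla N\cdot\big(-w-2(\mathbf 1\cdot w)y\big)=-2|w|^2-4(\mathbf 1\cdot w)(y\cdot w)-6(\mathbf 1\cdot w)^2\le-N(w). \tag{11}$$

Hence $N(w^+)\le(1-\eta\nu)N(w)+O\big(\eta\nu(\epsilon+\nu)\big)$ on $\Omega\times E$, with a constant depending only on $n$. We may assume from the outset that $\epsilon$ is small, and we have $\nu<\epsilon$. Then $N(w^+)\le1$. □

**Lemma A.1.** *Let $L$ be a loss, let $m_1,\dots,m_4>0$, and let $S\subset\Delta_d^\circ$ be compact. Suppose that the cascade (6) of the functions $m_kL$ has all four cohorts in $\Delta_d^\circ$ for $s\in S$. Give every institution the loss $L$, and set*

$$c_1=\bar a-\xi-\xi^2-\xi^3,\qquad c_k=\xi^{k-1}\ \ (k\ge2),\qquad\lambda_k=|Q'(\bar a)|\,m_k\xi^k.$$

*Then $\bar a\,\xi^{-4}(\pi(s)-s)\to F(s)$ as $\xi\downarrow0$, uniformly on $S$ with all derivatives.*

*Proof.* We look for the optimal actions in the form $p^{(k)}=C_k-\xi^kU_k/s$, with $U_k\in T_d$. By (1), this means

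$$a^{(1)}=s-\xi U_1/c_1,\qquad a^{(k)}=s+U_{k-1}-\xi U_k\quad(k\ge2).$$

We have $Q(p^{(k)})=Q(C_k)+|Q'(\bar a)|\,\xi^kI_kU_k/s$, where

$$I_k=\frac1{Q'(\bar a)}\int_0^1Q'\big(C_k-t\xi^kU_k/s\big)\,dt.$$

The vector $I_k$ is smooth in $(\xi,s,U_k)$ near $\xi=0$, and equals $\mathbf 1$ at $\xi=0$. Condition (3) is equivalent to

$$P_s(I_kU_k/s)=m_kP_s\nabla L(a^{(k)}),\qquad k=1,\dots,4.$$

At $\xi=0$ this system is $U_k=m_kP_s\nabla L(s+U_{k-1})$ with $U_0=0$, which is the cascade. Its Jacobian in $(U_1,\dots,U_4)$ is block triangular with identity blocks on the diagonal. By the implicit function theorem and compactness, the solution extends smoothly in $(\xi,s)$ to small $\xi$ and a neighborhood of $S$.

For small $\xi>0$, the resulting actions are interior and satisfy $p^{(k)}<1$. By (3) and induction on $k$, they are the FG actions. Finally, (4) gives $\pi(s)-s=-\xi^4U_4/\bar a$, and $-U_4=F$ at $\xi=0$. □

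### A.2. Three institutions or equal weights do not suffice (Theorem 2.2)

*Proof.* At an equilibrium, $p^{(k)}\le p^{(K)}=\bar a\mathbf 1$, so the constraints $p^{(k)}\le1$ are slack. Since $Q(p)=1-p$, optimality gives

$$\lambda_kL_k(a)\ge\lambda_kL_k(a^{(k)})+p^{(k)}\cdot(a^{(k)}-a)\qquad\text{for all }a\in\Delta_d. \tag{12}$$

Taking $a=\bar s$ shows that $p^{(k)}\cdot(a^{(k)}-\bar s)\le0$ for every $k$. For $k=K$ the last term of (12) vanishes, so $a^{(K)}=\bar s$.

Suppose first that $K\le3$. Put $v_k=p^{(k)}-C_k$ and $q=\bar s/s-1$, and use the inner product $\langle v,v'\rangle=\sum_is_iv_iv_i'$. By (1), the preceding facts become

$$\langle v_k,\ v_k-v_{k-1}-c_kq\rangle\le0,\qquad v_0=0,\qquad v_{K-1}=-c_Kq.$$

If $K=1$, then $q=0$ at once. The inequality for $k=1$ gives $\langle v_1,q\rangle\ge0$, which forces $q=0$ if $K=2$. If $K=3$, the inequality for $k=2$ reads

$$(c_2+c_3)\langle q,q\rangle+\langle v_1,q\rangle\le0,$$

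and again $q=0$. In each case $s=\bar s$.

Suppose instead that the functions $\lambda_kL_k$ coincide. We use the cyclic monotonicity of subgradients. With $a^{(0)}=\bar s=a^{(K)}$, inequality (12) also holds for $k=0$. Apply it with $a=a^{(k+1)}$ and sum over $k=0,\dots,K-1$. The losses cancel, leaving

$$0\ge\sum_{k=1}^K(p^{(k)}-p^{(k-1)})\cdot a^{(k)}-\bar a=\sum_{k=1}^Kc_k\sum_i\frac{(a_i^{(k)}-s_i)^2}{s_i}.$$

Therefore $s=a^{(K)}=\bar s$. □

### A.3. Convergence under the transfer principle (Theorem 2.3)

*Proof.* We first show that every FG action satisfies

$$\frac{a_i^{(k)}}{\bar s_i}<\frac{a_j^{(k)}}{\bar s_j}\quad\Longrightarrow\quad p_i^{(k)}>p_j^{(k)}\ \text{ or }\ p_i^{(k)}=1. \tag{13}$$

Otherwise $a_j^{(k)}>0$, $p_i^{(k)}<1$ and $p_i^{(k)}\le p_j^{(k)}$, so moving a small mass $\tau$ from $j$ to $i$ is feasible. The score term of (2) changes by at least

$$\tau\Big[Q\big(p_i^{(k)}+c_k\tau/s_i\big)-Q\big(p_j^{(k)}-c_k\tau/s_j\big)\Big]\ge-o(\tau).$$

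By the transfer principle and convexity, the loss falls by at least a positive constant times $\tau$. This contradicts optimality and proves (13). Note that both alternatives in (13) imply $p_i^{(k)}\ge p_j^{(k)}$.

Next, suppose that $\rho_i\le\rho_j$. We claim that, for all $k$,

$$p_i^{(k)}\ge p_j^{(k)}\qquad\text{and}\qquad\rho_ip_i^{(k)}\le\rho_jp_j^{(k)}. \tag{14}$$

Both hold at $k=0$. If the first inequality fails for the first time at $k$, then (1) gives $a_i^{(k)}/s_i<a_j^{(k)}/s_j$. Hence $a_i^{(k)}/\bar s_i<a_j^{(k)}/\bar s_j$, and (13) contradicts the failure. If the second fails for the first time at $k$, then (1) gives $a_i^{(k)}/\bar s_i>a_j^{(k)}/\bar s_j$. By (13), $p_j^{(k)}\ge p_i^{(k)}$, which together with $\rho_j\ge\rho_i$ again contradicts the failure.

The update (4) is $\rho^+=\rho\,(1-\eta+\eta p^{(K)}/\bar a)$. So (14) yields $1\le\rho_j^+/\rho_i^+\le\rho_j/\rho_i$. All ratios between coordinates therefore converge to positive limits, and $s_t\to s_\infty\in\Delta_d^\circ$.

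Each FG action is the unique maximizer of a continuous function over a nonempty polytope that varies continuously with $s$ and the earlier actions. By the maximum theorem, the actions and $\pi$ are continuous on $\Delta_d^\circ$. Since $\sum_t\eta_t=\infty$ and $s_t$ converges, $\pi(s_\infty)=s_\infty$.

At $s_\infty$ we have $p^{(K)}=\bar a\mathbf 1$, so (13) forces $a^{(K)}=\bar s$. Thus $p^{(K-1)}=\bar a-c_K/\rho$. If $\rho_i<\rho_j$, this gives $p_i^{(K-1)}<p_j^{(K-1)}$, contrary to (14). Hence $\rho$ is constant and $s_\infty=\bar s$. At $\bar s$ every institution chooses $\bar s$, by (3), so the cohorts also converge. □

### A.4. Only $f$-divergences work in every market (Theorem 2.4)

*Proof.* Sufficiency follows from Theorem 2.3. For necessity, expand

$$\ell_a\big(q(1+\alpha),q\big)=\sum_{j\ge1}\omega_j(q)\,\alpha^j.$$

Each $\omega_j$ is analytic on $(0,1)$, and $\omega_1(q)=q\,\ell_{aa}(q,q)>0$. If every $\omega_j$ is constant, analytic continuation shows that $\ell_a(a,q)$ depends only on $a/q$. Integrating from $a=q$ then gives $\ell(a,q)=qf(a/q)$. So assume otherwise, and let $m$ be the least index for which $\omega_m$ is not constant.

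The *ranking* of a vector with distinct coordinates is the list of its indices from the largest coordinate to the smallest. By Lemma A.2 below, it suffices to find $s^*\ne\bar s$ in $\Delta_4^\circ$ and interior points

$$a^{(1)}=s^*,\ a^{(2)},\ \dots,\ a^{(9)},\ a^{(10)}=\bar s$$

such that $\nabla L(a^{(k)})$ and $a^{(k+1)}/s^*$ have the same ranking for every $k\le9$.

**Step 1: the target.** Let $\mathcal A$ consist of all permutations of the zero-sum vectors

$$(1,1,0,-2),\quad(2,1,1,-4),\quad(4,-1,-1,-2),\quad(2,0,-1,-1), \tag{15}$$

together with $\beta=(3,1,-1,-3)$ and $\gamma=(2,-2,-3,3)$. Write $\tilde\alpha=\alpha-\bar s\cdot\alpha$. For all $\bar s$ close enough to uniform and all $\alpha\in\mathcal A$, each nonzero $\alpha_i$ has the same sign as $\tilde\alpha_i$, and

$$\alpha_i>\alpha_j\quad\Longrightarrow\quad\omega_1(\bar s_i)\tilde\alpha_i>\omega_1(\bar s_j)\tilde\alpha_j. \tag{16}$$

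Since $\omega_m$ is analytic and not constant, we can choose such an $\bar s$ for which the numbers $W_i=\omega_m(\bar s_i)$ are distinct. Permute its coordinates so that

$$W_1<W_2<W_3<W_4\ \text{ if $m$ is even},\qquad W_3<W_1<W_4<W_2\ \text{ if $m$ is odd}.$$

**Step 2: reversing the ranking.** Consider the path

$$1234\xrightarrow{-}1324\xrightarrow{-}1342\xrightarrow{+}1432\xrightarrow{+}4132\xrightarrow{*}4123\xrightarrow{+}4213\xrightarrow{-}4231\xrightarrow{-}4321.$$

On each signed arrow, an index $j$ overtakes its neighbor $i$. The pairs $(j,i)$ are $(3,2),(4,2),(3,1)$ on the negative arrows and $(4,3),(4,1),(2,1)$ on the positive ones. For both parities of $m$, our labeling gives

$$(W_j-W_i)(\pm1)^m>0, \tag{17}$$

where $\pm$ is the sign of the arrow.

For a signed arrow, take the vector in (15) whose tied entries occupy the two exchanged positions and have the sign of the arrow. Assign its entries to the groups in the order of the arrow's initial ranking, and call the result $\alpha$. Let $a=\bar s(1+t\tilde\alpha)$ with $t>0$ small. By (16), $\nabla L(a)$ orders every untied pair as $\alpha$ does. For the tied pair, the terms of order below $m$ cancel, and (17) gives

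$$\partial_jL(a)-\partial_iL(a)=(W_j-W_i)(t\tilde\alpha_i)^m+O(t^{m+1})>0.$$

So $\nabla L(a)$ has the arrow's final ranking. Move a very small mass from $j$ to $i$. Then $a/\bar s$ has the initial ranking, and the ranking of $\nabla L(a)$ is unchanged. Fix such a point for each of the seven signed arrows.

Now let $s^*=\bar s(1+\tau\tilde\beta)$ with $\tau>0$ small. For each of the seven points, $a/s^*$ has the same ranking as $a/\bar s$. For the starred arrow, take $a=\bar s(1+\tau\tilde\gamma)$. To first order in $\tau$, $a/s^*$ is ranked like $\gamma-\beta=(-1,-3,-2,6)$, that is, as $4132$. By (16), $\nabla L(a)$ is ranked like $\gamma$, that is, as $4123$.

Finally, $\nabla L(s^*)$ has ranking $1234$ by (16), and $\bar s/s^*$ has ranking $4321$. The points attached to the eight arrows are the required $a^{(2)},\dots,a^{(9)}$. □

**Lemma A.2.** *Let $L$ be a loss and $\lambda>0$. Suppose that $a^{(1)}=s^*,a^{(2)},\dots,a^{(K)}=\bar s$ lie in $\Delta_d^\circ$, and that for every $k<K$ the vectors $\nabla L(a^{(k)})$ and $a^{(k+1)}/s^*$ have distinct coordinates and the same ranking. Then there are capacities and a score distribution for which $s^*$ is a locally asymptotically stable equilibrium when all $K$ institutions use $\lambda L$.*

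*Proof.* Fix $\bar a\in(0,1)$. Put $c_k=\xi^{k-1}$ for $k\ge2$ and $c_1=\bar a-\sum_{k\ge2}c_k$. Replace $a^{(1)}$ by

$$\Big(\bar as^*-\sum_{k\ge2}c_ka^{(k)}\Big)\Big/c_1=s^*+O(\xi).$$

For small $\xi$, this point is interior and the ranking of $\nabla L(a^{(1)})$ is unchanged. At the state $s^*$, equation (1) gives

$$p^{(K)}=\bar a\mathbf 1,\qquad p^{(k)}=\bar a-\xi^k\big(a^{(k+1)}/s^*+O(\xi)\big)\quad(k<K).$$

Fix $\xi$ small. For $k<K$, the coordinates of $p^{(k)}$ lie in $(0,1)$, are ranked oppositely to those of $\nabla L(a^{(k)})$, and are smaller than every coordinate of $p^{(k+1)}$.

Prescribe

$$Q(p_i^{(k)})=\lambda\,\partial_iL(a^{(k)})-kZ$$

for a large constant $Z$. This is consistent at $k=K$, because $\nabla L(\bar s)\in\mathbb R\mathbf 1$. The prescribed values are strictly decreasing in their arguments. For any $\zeta>0$, they extend to a smooth $Q$ on $[0,1]$ with $Q'<0$ everywhere and $Q'=-\zeta$ at each prescribed argument. Such a $Q$ defines an admissible score distribution. By (3), the $a^{(k)}$ are the FG actions at $s^*$, so $\pi(s^*)=s^*$.

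These actions are interior nondegenerate maximizers, so they depend smoothly on $s$ near $s^*$. Differentiating (1) and (3) gives

$$\lambda\nabla^2L(a^{(k)})\,da^{(k)}+\frac{\zeta}{s^*}\Big(\sum_{j\le k}c_j\,da^{(j)}-p^{(k)}ds\Big)\in\mathbb R\mathbf 1,\qquad da^{(k)}\in T_d.$$

This linear system depends on $Q$ only through $\zeta$. At $\zeta=0$ it is nonsingular, with solution $da^{(k)}=0$. So $\|D\pi(s^*)\|<1/2$ for small $\zeta$. Near $s^*$ we then have

$$|s_{t+1}-s^*|\le(1-\eta_t/2)\,|s_t-s^*|,$$

which proves local asymptotic stability, since $\sum_t\eta_t=\infty$. □

## B. Details of the quadratic example

At $\bar s$ all actions are interior, so they are smooth in $s$ nearby. Put $u_k=s\,(C_k-p^{(k)})\in T_3$, with $u_0=0$. Then $a^{(k)}=s+(u_{k-1}-u_k)/c_k$ and $\pi(s)-s=-u_3/\bar a$.

Let $H_k$ be the Hessian of $L_k$ as an operator on $T_3$. To first order at $\bar s$, condition (3) reads $3|Q'(C_k)|u_k=\lambda H_k(a^{(k)}-\bar s)$. Equivalently,

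$$u_k=A_k\big(u_{k-1}+c_k(s-\bar s)\big),\qquad A_k=\big(\lambda H_k+3c_k|Q'(C_k)|I\big)^{-1}\lambda H_k.$$

The Jacobian of $\pi(s)-s$ at $\bar s$ is therefore $-J/\bar a$, where

$$J=A_3\big(c_3I+A_2(c_2I+c_1A_1)\big).$$

Each $A_k$ is symmetric and positive definite. A product of two such operators has positive eigenvalues, so $\det J>0$.

As $\lambda\to\infty$, $A_k$ tends to the orthogonal projection onto the line spanned by $\mathbf e_k-\mathbf 1/3$, where $\mathbf e_k$ is the $k$th unit vector. These three vectors have pairwise cosines $-1/2$. Hence

$$\operatorname{tr}J\to c_3+\frac{c_2}4-\frac{c_1}8<0.$$

Since $T_3$ is two-dimensional, both eigenvalues of $-J$ have positive real part for large $\lambda$. By Lyapunov's theorem, there is an inner product in which $\langle s-\bar s,\ \pi(s)-s\rangle>0$ for all $s\ne\bar s$ near $\bar s$. In the corresponding norm, every step from such a state strictly increases the distance to $\bar s$. A trajectory can therefore converge to $\bar s$ only by landing exactly on it.
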